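# The Optimal Budget for Best Arms Identification, Within a Sharp Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many pulls are needed to identify the $m$ best of $K$ arms with a fixed budget. The reward distributions are arbitrary, and arms are ranked by any statistic that respects stochastic order, such as a quantile, the mean or CVaR. The user prescribes an error probability for each environment, subject to one rule: separating the arms further never relaxes the prescription. We show that a one-stage allocation program determines the necessary budget within a factor of two, and that this factor cannot be improved. The result holds at finite budgets for sufficiently small error probabilities, and without that restriction for error exponents. It implies that some $2K$ environments are, within the same factor, as hard as the whole nonparametric problem. For quantiles we solve the program up to constants. Adapting to an unknown difficulty then costs a factor $\Theta(K)$, where for means it costs $\Theta(\log K)$.

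## 1. Introduction

In fixed-budget Best Arms Identification (BAI), an agent makes $N$ adaptive pulls among $K$ arms and then names the $m$ best (Audibert et al., 2010; Bubeck et al., 2013). A risk-averse agent may rank the arms by something other than the mean. Zhang and Ong (2021) ranked them by a quantile. They proved concentration inequalities for order statistics under a hazard rate assumption and derived an error bound for their Q-SAR policy. They asked for a matching lower bound and for an approach to other summary statistics.

A matching lower bound needs care, because no single complexity governs the fixed-budget setting, even for means (Carpentier and Locatelli, 2016; Qin, 2022; Degenne, 2023; Goldberger, 2026). A policy can do better in one environment by doing worse in another. We therefore ask the question in the following form:

> Given a function $\Gamma$ of the environment, what is the least budget with which one policy has error at most $e^{-\Gamma(\nu)}$ in every environment $\nu$?

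We answer it within a factor of two, for all distributions, all monotone statistics and all monotone $\Gamma$.

Table 1 illustrates the answer for the $\tau$-quantile. Here $H$ is the sum of the inverse squared gaps, measured on the probability scale, and $h_0$ is of order $K$ (Section 5.1). The last column is the factor by which the best policy falls short of the desired exponent in its worst environment.

| Desired error exponent | Environments | Optimal loss |
|---|---|---|
| $1/h$, for a given $h\ge h_0$ | $H\le h$ | $\Theta(1)$ |
| $1/\bar H$ | $H<4^Lh_0$ | $\Theta(\min\{K,L\})$ |
| $1/\bar H$ | all | $\Theta(K)$ |
| $1/\big(\bar H\log^2(4\bar H/h_0)\big)$ | all | $\Theta(1)$ |

*Table 1. Top-$m$ identification by the $\tau$-quantile, for any $1\le m<K$. Here $\bar H=\max\{H,h_0\}$, $L$ is a positive integer, and the constants depend only on $\tau$.*

Our **contributions** are: **(i)** A distribution-free policy with a finite-budget error bound, based on a joint concentration inequality for all the order statistics. **(ii)** A characterisation of the optimal budget within a factor of two, with a lower bound witnessed by $2K$ environments (Theorem 4, the main result). **(iii)** An explicit solution for quantiles (Theorem 5). **(iv)** A proof that the factor two is sharp, already for medians (Theorem 6).

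## 2. Concentration Inequalities

An arbitrary statistic can depend on every order statistic, so we control them all together. Proofs for this section are in Appendix A.

### 2.1 Problem Setting

Rewards lie in a closed interval $\mathcal X\subseteq\mathbb R$, possibly unbounded. Let $\mathcal P$ be the set of all distributions on $\mathcal X$. Write $P\preceq P'$ if $P[x,\infty)\le P'[x,\infty)$ for every $x$.

**Definition 1 (Monotone statistic).** A map $\rho:\mathcal P\to[-\infty,\infty]$ is *monotone* if $P\preceq P'$ implies $\rho(P)\le\rho(P')$.

Examples are the quantile $Q^\tau(P)=\inf\{x:P(-\infty,x]\ge\tau\}$ and, for non-negative rewards, the mean, CVaR and every distortion risk measure. We assume neither continuity nor convexity of $\rho$.

**Definition 2 (One-sided divergences).** For $R,P\in\mathcal P$, let
$$D_+(R\|P)=\sup_f\Big\{\int f\,dR-\log\int e^f\,dP\Big\},$$
where $f$ ranges over bounded non-decreasing functions. Define $D_-$ in the same way with non-increasing functions.

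Both divergences are non-negative and convex in $R$. By the Donsker–Varadhan formula, both are at most $\mathrm{KL}(R\|P)$.

### 2.2 Order Statistics

The KL divergence from an empirical distribution to a continuous $P$ is infinite. The next two results show that it becomes small once $P$ may be moved in one direction.

**Lemma 1 (Projection).** If $R$ has finite support, then
$$D_+(R\|P)=\min_{P'\preceq P}\mathrm{KL}(R\|P'),\qquad D_-(R\|P)=\min_{P'\succeq P}\mathrm{KL}(R\|P').$$

**Theorem 1 (Joint concentration of order statistics).** Let $\hat P_n$ be the empirical distribution of $n$ i.i.d. draws from any $P\in\mathcal P$, and let $\ell_n=\sum_{k=1}^n1/k$. For either sign and all $\lambda\in[0,1)$,
$$\log\mathbb E\exp\big(\lambda nD_\pm(\hat P_n\|P)\big)\le\frac{\lambda\,\ell_n}{1-\lambda}.$$

**Comparison with related work:** Zhang and Ong (2021) bound one order statistic at a time, assuming a non-decreasing hazard rate. KL deviation bounds are available for convex sets (Csiszár, 1984) and for particular statistics such as CVaR (Agrawal et al., 2021). Guo et al. (2019) combine stochastic domination with KL bounds in auction learning. Lemma 1 is a form of the classical maximum likelihood estimate under a stochastic order constraint (Robertson and Wright, 1981). Groeneboom and Pyke (1983) studied likelihood ratios of this kind asymptotically, through the faces of a convex minorant. We use that representation to bound exponential moments.

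## 3. Roadmap for the Proofs

Consider a simpler game. An adversary announces distributions $\mu_1,\dots,\mu_K$ that the samples will resemble, and the agent then allocates its pulls. Of any two environments with different answers, the agent must discredit at least one. The cost $U$ of this game is defined in Eq. (1). Three steps connect it to the bandit problem.

1. Any successful policy, run on $\mu$, yields an allocation for the game. So about $U$ pulls are necessary.
2. Keeping a small buffer of unused samples for each arm lets a real policy see $\mu$ before it allocates. It plays the game many times and adds up the evidence. Conflicts between rounds cost a factor of two.
3. The announced $\mu$ is now an empirical distribution, whose KL divergence from the truth may be infinite. Lemma 1 and monotonicity replace that divergence by a one-sided one, and Theorem 1 controls the total.

## 4. Bandit Policy: Buffer-and-Score

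Fix a monotone statistic $\rho$ and integers $1\le m<K$. An environment is a tuple $\nu\in\mathcal P^K$. Its optimal set $S(\nu)$ is the set $S$ of size $m$ with $\min_{i\in S}\rho(\nu_i)>\max_{j\notin S}\rho(\nu_j)$, if there is one. A policy with budget $N$ makes at most $N$ pulls and returns a set $\hat S$. Its probability of error is $e_N(\nu)=\mathbb P_\nu(\hat S\ne S(\nu))$.

**Definition 3 (Target).** A *target* is a function $\Gamma:\mathcal P^K\to[0,\infty)$ that vanishes wherever $S(\nu)$ is undefined. It is *monotone* if $\Gamma(\nu')\ge\Gamma(\nu)$ whenever $\nu'_i\succeq\nu_i$ for all $i\in S(\nu)$ and $\nu'_j\preceq\nu_j$ for all $j\notin S(\nu)$.

Such a change preserves the optimal set. For real-valued $\rho$, any non-negative, non-decreasing function of the gaps between optimal and non-optimal arms gives a monotone target.

We study two quantities. The *optimal budget* $N^*(\Gamma)$ is the least $N$ for which some policy has $e_N(\nu)\le e^{-\Gamma(\nu)}$ whenever $\Gamma(\nu)>0$. The *optimal rate* is
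$$R^*(\Gamma)=\sup\ \inf_{\nu:\Gamma(\nu)>0}\ \liminf_{N\to\infty}\frac{-\log e_N(\nu)}{N\,\Gamma(\nu)},$$
where the supremum is over sequences of policies, one for each budget.

For $w\in[0,\infty)^K$ and $\mu,\nu\in\mathcal P^K$, put $|w|=\sum_iw_i$ and
$$D(w,\mu,\nu)=\sum_iw_i\mathrm{KL}(\mu_i\|\nu_i),\qquad y_S(w,\mu)=\inf_{\nu:\,S(\nu)=S,\ \Gamma(\nu)>0}\frac{D(w,\mu,\nu)}{\Gamma(\nu)}.$$
We use $0\cdot\infty=0$ and $\inf\emptyset=\infty$. The score $y_S$ is the evidence against the answer $S$, as a fraction of what the target demands. The *problem complexity* is
$$U(\Gamma)=\sup_{\mu\in\mathcal P^K}\ \inf\big\{|w|:\ y_S(w,\mu)+y_{S'}(w,\mu)\ge1\ \text{ for all }S\ne S'\big\}.\tag{1}$$
It satisfies $U(c\Gamma)=cU(\Gamma)$ for $c>0$.

> **Algorithm 1: Buffer-and-Score**
>
> *Input:* a target $\Gamma$, a number $b>U(\Gamma)$, and positive integers $n,J$.
>
> Each arm has a buffer, which is a finite measure on $\mathcal X$ and is initially zero.
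>
> For each phase $p=1,\dots,J$:
>
> 1. Pull $n$ times each arm whose buffer has mass less than $n$. For each reward, add a unit point mass to that arm's buffer.
> 2. Let $\mu^p_i$ be buffer $i$ normalised to mass one.
> 3. Choose a probability vector $w^p$ such that $y_S(w^p,\mu^p)+y_{S'}(w^p,\mu^p)\ge1/b$ for all $S\ne S'$.
> 4. Subtract the measure $nw^p_i\mu^p_i$ from buffer $i$.
>
> Return a set $\hat S$ that minimises $Y_S=\sum_py_S(w^p,\mu^p)$.

Step 3 is possible because $b>U(\Gamma)$. Appendix B.1 explains how to make the choice measurably.

### 4.1 Theoretical Analysis

**Theorem 2 (Probability of error upper bound).** Let $\Gamma$ be monotone. Algorithm 1 makes at most $N=n(J+2K)$ pulls, and whenever $\Gamma(\nu)>0$,
$$e_N(\nu)\le\exp\left(-\Big(\sqrt{\tfrac{nJ\,\Gamma(\nu)}{2b}}-\sqrt{(J+2K)\ell_n}\Big)_+^2\right).$$

For the lower bound, we tell the agent a short list of environments in advance and judge it only on those. Define
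$$N_{\rm list}(\Gamma)=\sup\big\{N^*(\Gamma\mathbf 1_{\mathcal F}):\mathcal F\subset\mathcal P^K,\ |\mathcal F|\le2K\big\}.$$

**Theorem 3 (Lower bound).** Every target satisfies
$$U(\Gamma)=\sup_{|\mathcal F|\le2K}U(\Gamma\mathbf 1_{\mathcal F}).\tag{2}$$
If all non-zero values of $\Gamma$ are at least $\gamma_0>2\log2$, then
$$N^*(\Gamma)\ge N_{\rm list}(\Gamma)\ge\Big(1-\frac{2\log2}{\gamma_0}\Big)U(\Gamma).$$

Together these give the main result.

**Theorem 4 (Optimal budget and optimal rate).** Let $\rho$ be any monotone statistic, let $\Gamma$ be any monotone target, and write $U=U(\Gamma)$.

**(a)** Let $\epsilon\in(0,1]$ and $U<\infty$. If every non-zero value of $\Gamma$ is at least $5K\epsilon^{-3}\big(1+\log(1+2U)\big)$, then
$$(1-\epsilon)\,U\ \le\ N_{\rm list}(\Gamma)\ \le\ N^*(\Gamma)\ \le\ 2(1+\epsilon)^3\,U+\frac{5K}{\epsilon}.$$

**(b)** With no further condition, and with $1/0=\infty$ and $1/\infty=0$,
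$$\frac1{2U}\le R^*(\Gamma)\le\frac1U.$$

*Sketch of Proof.* If Algorithm 1 errs in $\nu$, the true answer has score at least $J/(2b)$. By Lemma 1 and convexity, the one-sided divergences of the fresh samples from $\nu$, weighted by sample size, then total at least $nJ\Gamma(\nu)/(2b)$. Theorem 1 makes this unlikely, and we take $J\approx2K/\epsilon$. The lower bound is a change of measure. Helly's theorem reduces it to $K$ pairs of environments. The full proof is in Appendix B. ∎

Under the condition of (a), suppose that every list of $2K$ environments can be handled with budget $N$ by a policy designed for that list. Then one policy handles all environments at once with budget about $2N+5K/\epsilon$.

**Comparison to related work:** The closest papers concern the best mean in parametric models, as $N\to\infty$. Komiyama et al. (2022) introduced the minimax rate for a general complexity measure. They bounded it by a one-stage program, in which all answers but one must reach score 1. Eq. (1) is a pairwise relaxation of that program. They also characterised the exact rate as a limit of multi-stage programs, using stored samples and convexity of KL. Komiyama et al. (2026) obtained anytime policies within a constant factor of the minimax rate. The idea of replaying one-stage solutions on stored samples at a constant loss belongs to these two papers.

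Theorem 4 carries such a characterisation to finite budgets, all distributions, all monotone statistics and all $m$, and Theorem 6 shows that its constant is the best possible. The parametric analyses rest on the KL divergence from the empirical model to the truth, which is typically infinite here. For nonparametric means, Barrier et al. (2023) bound the exponent of Successive Rejects and prove lower bounds, without a general match. Our change of measure is standard (Kaufmann et al., 2016; Degenne, 2023).

## 5. Examples

In this section $\mathcal X\supseteq[0,1]$. Proofs are in Appendix C.

### 5.1 Quantiles

Let $\rho=Q^\tau$ with $\tau\in(0,1)$, and let $F_i$ be the c.d.f. of $\nu_i$. A point $x$ *separates* $\nu$ if $F_i(x)<\tau$ for $m$ arms and $F_i(x)>\tau$ for the others. Those $m$ arms then form $S(\nu)$. Define
$$H(\nu)=\inf_{x\text{ separates }\nu}\ \sum_{i=1}^K\frac1{(F_i(x)-\tau)^2}.$$

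This covers the setting of Zhang and Ong (2021). Suppose arm $i$ has hazard rate at least $L_i$ on $[0,\infty)$ and quantile gap $\Delta_i$. At the midpoint $x$ of the $m$-th and $(m+1)$-th largest quantiles, $|F_i(x)-\tau|\ge(1-\tau)(1-e^{-L_i\Delta_i/2})$. Hence
$$H(\nu)\le(1-\tau)^{-2}\sum_i\Big(1+\frac2{L_i\Delta_i}\Big)^2.$$

Put $\sigma=\min\{\tau,1-\tau\}$, $h_0=4K/\sigma^2$ and $h_k=4^kh_0$.

**Theorem 5 (Achievable exponents for quantiles).** Let $\psi:(0,\infty]\to[0,\infty)$ be non-increasing and constant on $(0,h_0]$, with $\psi(\infty)=0$. Let $\Sigma$ be the supremum of $\sum_{k\in I}h_k\psi(h_k)$ over sets $I$ of $K$ non-negative integers. Then $\psi\circ H$ is a monotone target, and
$$\frac{\tau(1-\tau)}{32}\,\Sigma\le U(\psi\circ H)\le80\,\Sigma.$$
Consequently,
$$\frac1{160\,\Sigma}\le R^*(\psi\circ H)\le\frac{32}{\tau(1-\tau)\,\Sigma}.$$

Table 1 follows by evaluating $\Sigma$. In its third row every term $h_k\psi(h_k)$ equals 1, so $\Sigma=K$. For means, with $H$ the sum of inverse squared gaps, the loss is only $\Theta(\log K)$ (Bubeck et al., 2013; Carpentier and Locatelli, 2016). The difference arises because each arm can be the only uncertain one at its own threshold $x$.

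The logarithmic losses in rows two and four resemble the general reduction from fixed confidence of Balagopalan et al. (2026). Theorem 5 determines, up to constants, which such losses are necessary.

### 5.2 Sharpness

**Theorem 6 (Both constants are optimal).** Let $\rho$ be the median and $m=1$. Over all $K$ and all monotone targets with $0<U(\Gamma)<\infty$, the product $R^*(\Gamma)U(\Gamma)$ has infimum $1/2$ and supremum $1$.

The allocations used for the infimum give all answers but one a score of at least 1. So the factor two is also unavoidable for the one-stage program of Komiyama et al. (2022) in this setting.

## 6. Conclusion and Discussion

For every monotone statistic and monotone target, the program (1) determines the optimal error exponent within a factor of two. When the prescribed errors are small, it determines the optimal finite budget in the same way. This gives matching bounds for quantiles and for other summary statistics, without distributional assumptions.

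Three questions remain. Algorithm 1 must solve the inner problem of (1), and we make no claim that this can be done efficiently in general. Theorem 4(a) needs log error probabilities of order at least $K\log U$, and we have not shown that this threshold is optimal. Finally, locating the optimum within the factor of two for a particular target needs further analysis.

## Appendix A. Concentration Inequality Proofs

By reflecting the real line, it suffices to treat $D_+$.

### A.1 Proof of Lemma 1

If $P'\preceq P$, then $\int e^fdP'\le\int e^fdP$ for non-decreasing $f$. Hence $D_+(R\|P)\le D_+(R\|P')\le\mathrm{KL}(R\|P')$. We now find a $P'$ that gives equality.

Write $R=\sum_{k=1}^lr_k\delta_{x_k}$ with $x_1>\dots>x_l$ and $r_k>0$. Let $u_0=0$ and $u_k=P[x_k,\infty)$. If $u_1=0$, the functions $t\mathbf 1_{[x_1,\infty)}$ show that $D_+=\infty$, and we take $P'=P$.

Otherwise, form the greatest convex minorant of the points $(r_1+\dots+r_k,\,u_k)$, $0\le k\le l$. Let $d_k$ be its slope over the $k$-th interval, so that $0<d_1\le\dots\le d_l$. Let $P'$ put mass $r_kd_k$ at $x_k$ and agree with $P$ on $(-\infty,x_l)$. We have $\sum_{j\le k}r_jd_j\le u_k$, with equality at $k=l$. So $P'$ is a distribution, $P'\preceq P$, and $\mathrm{KL}(R\|P')=-\sum_kr_k\log d_k$.

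Take $f=-\log d_k$ on $[x_k,x_{k-1})$, with $x_0=\infty$, and $f=-t$ below $x_l$. For large $t$ this function is non-decreasing. As $t\to\infty$,
$$\int e^fdP\to\sum_k\frac{u_k-u_{k-1}}{d_k}=1,$$
because each face of the minorant contributes its width. Therefore $D_+(R\|P)\ge\mathrm{KL}(R\|P')$, and
$$D_+(R\|P)=\mathrm{KL}(R\|P')=-\sum_kr_k\log d_k.\qquad∎\tag{3}$$

### A.2 Proof of Theorem 1

**Reduction to uniform samples.** Generate the sample by applying the quantile function of $P$ to uniform variables. Composing a non-decreasing $f$ with the quantile function keeps it non-decreasing. So $D_+(\hat P_n\|P)$ is at most the same quantity for the uniform sample, and we may assume that $P$ is uniform on $[0,1]$.

Let $\xi_1,\dots,\xi_{n+1}$ be the spacings, listed from the top. They are Dirichlet$(1,\dots,1)$, and $u_k=\xi_1+\dots+\xi_k$. Suppose that face $j$ of the minorant spans $n_j$ steps and rises by $V_j$. By (3),
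$$nD_+(\hat P_n\|P)=\sum_jn_j\log\frac{n_j}{nV_j}.$$

**Faces and cycles.** Almost surely, distinct non-empty subsets of $\xi_1,\dots,\xi_n$ have distinct averages. There is then a bijection between permutations and orderings of these numbers that sends cycles to faces (Spitzer, 1956). To obtain it, write each cycle in its unique rotation whose partial sums stay above their chord, and concatenate the cycles by increasing average.

By exchangeability, the multiset $\{(n_j,V_j)\}$ therefore has the law of $\{(|c|,\sum_{k\in c}\xi_k)\}$, where $c$ runs over the cycles of an independent uniform permutation.

**The moment.** Condition on this permutation, and let $C$ be its number of cycles. Then $(V_1,\dots,V_C,\xi_{n+1})$ is Dirichlet$(n_1,\dots,n_C,1)$. Put $s=1-\lambda$, and write $x!$ for the gamma function at $x+1$. The Dirichlet moment formula gives
$$\mathbb E\prod_j\Big(\frac{n_j}{nV_j}\Big)^{\lambda n_j}=s^{-C}\exp\Big(\sum_jg(n_j)-g(n)\Big),\qquad g(x)=\lambda x\log x+\log\frac{(sx)!}{x!}.$$

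Let $\Psi(x)=\frac{d}{dx}\log x!$. Then $\Psi'(x)=\sum_{k\ge1}(x+k)^{-2}<1/x$, so
$$\frac{g(x)}x=\int_s^1\big(\log x-\Psi(ux)\big)\,du$$
is non-decreasing in $x$. Since $\sum_jn_j=n$, it follows that $\sum_jg(n_j)\le g(n)$.

Finally, $C$ is distributed as a sum of independent Bernoulli$(1/k)$ variables, $k=1,\dots,n$. Hence
$$\mathbb E\,s^{-C}=\prod_{k=1}^n\Big(1+\frac{\lambda}{(1-\lambda)k}\Big)\le\exp\Big(\frac{\lambda\ell_n}{1-\lambda}\Big).\qquad∎$$

## Appendix B. Bandit Proofs

### B.1 Proof of Theorem 2

**Budget.** After step 1, each buffer has mass in $[n,2n)$. So step 4 leaves a non-negative measure. The total mass removed is $nJ$, and less than $2Kn$ remains. Thus at most $J+2K$ blocks of $n$ fresh samples are drawn.

**An error forces large divergences.** Fix $\nu$ with $\Gamma(\nu)>0$ and let $S=S(\nu)$. Put $\phi_i=D_-(\cdot\|\nu_i)$ for $i\in S$, and $\phi_i=D_+(\cdot\|\nu_i)$ for $i\notin S$.

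For finitely supported $\mu$, Lemma 1 gives an environment $\nu'$ with $\mathrm{KL}(\mu_i\|\nu'_i)=\phi_i(\mu_i)$. It is obtained from $\nu$ by raising the arms in $S$ and lowering the others. So $S(\nu')=S$ and $\Gamma(\nu')\ge\Gamma(\nu)$, which gives
$$y_S(w,\mu)\le\frac1{\Gamma(\nu)}\sum_iw_i\phi_i(\mu_i).\tag{4}$$

If $\hat S\ne S$, then $2Y_S\ge Y_S+Y_{\hat S}\ge J/b$. By (4),
$$n\sum_p\sum_iw^p_i\phi_i(\mu^p_i)\ge\frac{nJ\,\Gamma(\nu)}{2b}=:t.\tag{5}$$

**Charging the fresh samples.** Let $Z$ be the sum, over all blocks, of $n\phi_i(\hat P)$, where $i$ is the block's arm and $\hat P$ is its empirical distribution. Each term is almost surely finite.

Assign to buffer $i$, when it has mass $M$ and normalisation $\mu_i$, the value $M\phi_i(\mu_i)\ge0$. An empty buffer has value zero. By convexity, adding a block raises the value by at most that block's term in $Z$. Step 4 lowers the value by exactly $nw^p_i\phi_i(\mu^p_i)$. So the left side of (5) is at most $Z$.

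**Tail bound.** Given the past, each block is an i.i.d. sample from its arm. Put $A=(J+2K)\ell_n$. Applying Theorem 1 block by block gives $\mathbb Ee^{\lambda Z}\le e^{\lambda A/(1-\lambda)}$. If $t>A$, Markov's inequality with $\lambda=1-\sqrt{A/t}$ yields
$$e_N(\nu)\le\mathbb P_\nu(Z\ge t)\le e^{-(\sqrt t-\sqrt A)^2}.$$
If $t\le A$, the claim is trivial. ∎

**Remark (Measurability).** Since $b>U$ and the scores increase with $w$, step 3 has a rational solution. Take the first one in a fixed enumeration, and break the final tie in a fixed order. There are then countably many possible sequences of choices, and each fixes the weights of the rewards in the buffers.

By (4) and $D_\pm\le\mathrm{KL}$, the score $y_S$ is the infimum over $\nu$ of the right side of (4). For fixed weights it is therefore monotone in each reward. Coordinatewise monotone functions are measurable for the completion of every product law, which is the sense in which we require policies to be measurable.

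### B.2 Proof of Theorem 3

Call $\nu,\nu'$ *conflicting* if both have positive target and $S(\nu)\ne S(\nu')$. The constraint in (1) says that
$$\frac{D(w,\mu,\nu)}{\Gamma(\nu)}+\frac{D(w,\mu,\nu')}{\Gamma(\nu')}\ge1\quad\text{for every conflicting pair.}\tag{6}$$

**Proof of (2).** The inequality "$\ge$" is immediate. For the converse, take a finite $c$ larger than the right side of (2). Fix $\mu$ and $\beta>0$, and consider the $(K-1)$-dimensional simplex
$$W=\{w:\ w_i\ge\beta\text{ for all }i,\ |w|=c+K\beta\}.$$

Each conflicting pair defines, through (6), a compact convex subset of $W$. This subset is all of $W$ if one of the divergences involved is infinite. Any $K$ pairs involve at most $2K$ environments, so some $w$ with $|w|<c$ satisfies their constraints. Increasing its coordinates gives such a point in $W$.

By Helly's theorem, all the subsets have a common point. Hence $U(\Gamma)\le c+K\beta$, and (2) follows.

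**Change of measure.** Suppose a policy with budget $N$ meets the target $\Gamma$. Run it in an arbitrary $\mu$, and let $w_i$ be the expected number of pulls of arm $i$. For $\Gamma(\nu)>0$, let $p_\nu=\mathbb P_\mu(\hat S\ne S(\nu))$. The chain rule and data processing give
$$D(w,\mu,\nu)\ge\mathrm{kl}\big(p_\nu,e_N(\nu)\big)\ge p_\nu\Gamma(\nu)-\log2,$$
where $\mathrm{kl}$ is the Bernoulli divergence.

A conflicting pair has $p_\nu+p_{\nu'}\ge1$. So the left side of (6) is at least $1-2\log2/\gamma_0$. Since $|w|\le N$, rescaling $w$ shows that $N\ge(1-2\log2/\gamma_0)U(\Gamma)$. Apply this to each target $\Gamma\mathbf 1_{\mathcal F}$ and use (2). ∎

### B.3 Proof of Theorem 4

**(a)** The lower bounds follow from Theorem 3, because the assumption allows a $\gamma_0$ with $2\log2/\gamma_0<\epsilon$.

For the upper bound, take $J=\lceil2K/\epsilon\rceil$. Then $J\ge4$, $J+2K\le(1+\epsilon)J$ and $J+2K\le5K/\epsilon$. Let $n$ be the least integer with $nJ>2(1+\epsilon)^2U$, and put $b=nJ/(2(1+\epsilon)^2)>U$.

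We have $n\le1+2U$, so $\ell_n\le1+\log(1+2U)$. Hence $(J+2K)\ell_n\le\epsilon^2\Gamma(\nu)$ whenever $\Gamma(\nu)>0$. Theorem 2 gives
$$e_N(\nu)\le\exp\Big(-\big((1+\epsilon)\sqrt{\Gamma(\nu)}-\epsilon\sqrt{\Gamma(\nu)}\big)^2\Big)=e^{-\Gamma(\nu)}.$$
The budget is $n(J+2K)\le2(1+\epsilon)^3U+5K/\epsilon$.

**(b)** For the lower bound we may assume $U<\infty$. For large $N$, apply Theorem 2 with $J=\lceil\sqrt N\rceil$, $n=\lfloor N/(J+2K)\rfloor$ and $b=U+1/N$. Then $nJ/N\to1$ and $(J+2K)\ell_n=o(N)$. So $R^*(\Gamma)\ge1/(2U)$.

For the upper bound, let $0<R<R^*(\Gamma)$ and let $\mathcal F$ be finite. For all large $N$, some policy with budget $N$ meets the target $NR\,\Gamma\mathbf 1_{\mathcal F}$. By Theorem 3,
$$N\ge(1-o(1))\,NR\,U(\Gamma\mathbf 1_{\mathcal F}).$$
So $R\,U(\Gamma\mathbf 1_{\mathcal F})\le1$, and (2) gives $RU\le1$. ∎

## Appendix C. Proofs for the Examples

### C.1 Proof of Theorem 5

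Raising the optimal arms and lowering the others keeps every separating point $x$ separating, and does not decrease any $|F_i(x)-\tau|$. So $\psi\circ H$ is monotone. By Theorem 4(b), it remains to bound $U$.

The following lemma simulates the LUCB rule of Kalyanakrishnan et al. (2012) on a known $\mu$.

**Lemma 2.** Let $\mu\in\mathcal P^K$, and let $S$ consist of $m$ arms with the largest $Q^\tau(\mu_i)$, with ties broken arbitrarily. For each $h\ge K$ there is an allocation $v$ with $|v|\le10h$ such that $D(v,\mu,\nu)\ge1$ whenever $H(\nu)<h$ and $S(\nu)\ne S$.

*Proof.* Let $G_i$ be the c.d.f. of $\mu_i$. Start with $v_i=1$ for all $i$. At each step put $r_i=v_i^{-1/2}$ and
$$\underline q_i=\inf\{z\in\mathbb R:G_i(z)\ge\tau-r_i\},\qquad\overline q_i=\inf\{z\in\mathbb R:G_i(z)\ge\tau+r_i\}.$$
Choose $i\in S$ minimising $\underline q_i$ and $j\notin S$ maximising $\overline q_j$. If $\underline q_i>\overline q_j$, halt. Otherwise add one to both $v_i$ and $v_j$. Halt in any case after $\lceil4h\rceil$ such additions. The final $v$ has $|v|\le K+8h+2\le10h$.

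Suppose that $H(\nu)<h$ and $D(v,\mu,\nu)<1$. We show that $S(\nu)=S$. By Pinsker's inequality, $\|F_k-G_k\|_\infty<r_k$ for every arm $k$ at every step. Hence
$$\underline q_k>z\ \Rightarrow\ F_k(z)<\tau,\qquad\overline q_k\le z\ \Rightarrow\ F_k(z)>\tau.\tag{7}$$

Take a separating point $x$ whose gaps $g_k=|F_k(x)-\tau|$ satisfy $\sum_kg_k^{-2}<h$. Call arm $k$ *settled* if $2r_k<g_k$. A settled arm has $\underline q_k>x$ if $k\in S(\nu)$, and $\overline q_k\le x$ otherwise.

At a step that does not halt, $i$ and $j$ cannot both be settled. If they were, each of the four cases would give a contradiction.

- If $i\in S(\nu)$ and $j\notin S(\nu)$, then $\underline q_i>x\ge\overline q_j$, so the procedure halts.
- If $i\notin S(\nu)$ and $j\in S(\nu)$, then $Q^\tau(\mu_i)\le x<Q^\tau(\mu_j)$, contrary to the choice of $S$.
- If both are in $S(\nu)$, the choice of $i$ and (7) put all $m+1$ arms of $S\cup\{j\}$ in $S(\nu)$.
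- If neither is in $S(\nu)$, the choice of $j$ and (7) put all $K-m+1$ arms of $S^c\cup\{i\}$ outside $S(\nu)$.

Arm $k$ is incremented at most $4g_k^{-2}$ times while unsettled. So there are fewer than $4h$ additions, and the procedure halts with $\underline q_i>\overline q_j$. Applying (7) at $z=\overline q_j$ gives $S(\nu)=S$. ∎

**Upper bound on $U$.** By (2), it suffices to consider a list of at most $2K$ environments with positive target. Give each $\nu$ the least level $k\ge0$ with $H(\nu)<h_{k+1}$. Then $\psi(H(\nu))\le\psi(h_k)$.

Fix $\mu$ and its set $S$. Let $v^{(k)}$ be the allocation of Lemma 2 for $h=h_{k+1}$, and put $w=\sum_k\psi(h_k)v^{(k)}$, summing over the levels that occur. Every listed $\nu$ with $S(\nu)\ne S$ has $D(w,\mu,\nu)\ge\psi(H(\nu))$. Each conflicting pair contains such a $\nu$, so (6) holds. There are at most $2K$ levels, so
$$|w|\le40\sum_kh_k\psi(h_k)\le80\Sigma.$$

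**Lower bound on $U$.** First let $m\le K/2$. Choose levels $k_1<\dots<k_l$ with $l\le K-m$ and $\psi(h_{k_j})>0$. Put $r_j=\sqrt{2/h_{k_j}}\le\sigma/2$, and fix points $1>x_1>\dots>x_l>1/2$. Define $\mu$ as follows:

- $m-1$ arms are $\delta_1$, and one arm is $\delta_{1/4}$;
- for each $j\le l$, a challenger arm $j$ has mass $\tau+r_j$ at $0$ and the rest at $x_j$;
- all remaining arms are $\delta_0$.

Let $\nu^j$ equal $\mu$, except that challenger $j$ has mass $\tau-r_j$ at $0$ and the rest at $x_j$. A point just below $x_j$ separates $\nu^j$, and only challengers $1,\dots,j$ have gaps below $\sigma$ there. Therefore
$$H(\nu^j)\le\frac K{\sigma^2}+\sum_{i\le j}r_i^{-2}\le\frac{h_0}4+\frac23h_{k_j}\le h_{k_j}.$$
In the same way, the point $1/8$ shows that $H(\mu)\le h_{k_l}$. Challenger $j$ is optimal in $\nu^j$ and not in $\mu$, so these two environments conflict.

Since $D(w,\mu,\mu)=0$, constraint (6) requires $w_j\,\mathrm{kl}(\tau+r_j,\tau-r_j)\ge\psi(h_{k_j})$. The chi-squared bound on KL gives
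$$\mathrm{kl}(\tau+r_j,\tau-r_j)\le\frac{4r_j^2}{(\tau-r_j)(1-\tau+r_j)}\le\frac{16}{\tau(1-\tau)h_{k_j}}.$$
So $U\ge\frac{\tau(1-\tau)}{16}\sum_jh_{k_j}\psi(h_{k_j})$. As $K-m\ge K/2$, the supremum of these sums is at least $\Sigma/2$.

For $m>K/2$, carry out the construction with $(K-m,1-\tau)$ in place of $(m,\tau)$, and reflect the rewards by $x\mapsto1-x$. The separating points used are not atoms, so all the gaps are preserved. ∎

### C.2 Proof of Theorem 6

By Theorem 4(b), the product lies in $[1/2,1]$. We approach both ends.

Label the arms $0,1,\dots,M$. For small $r>0$, let $B_\pm$ be Bernoulli$(\frac12\pm r)$, and put
$$\kappa=\mathrm{KL}(B_+\|B_-)=\mathrm{KL}(B_-\|B_+)=8r^2\big(1+O(r^2)\big).$$
In the environment $\nu^0$, arm $0$ is $\delta_{1/2}$ and the other arms are $B_-$. For $k\ge1$, the environment $\nu^k$ changes arm $k$ to $B_+$. Arm $k$ has the best median in $\nu^k$, for every $k\ge0$.

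Let $\mathcal C_k$ consist of all environments obtained from $\nu^k$ by raising arm $k$ and lowering the others in stochastic order. Any target that is constant on each $\mathcal C_k$ and zero elsewhere is monotone.

**The infimum.** Let $M\ge4$. Set $\Gamma=8r^2$ on $\mathcal C_0$ and $\Gamma=8r^2/M$ on each other $\mathcal C_k$. Taking $\mu=\nu^0$ in (1) shows that $U>0$.

We first bound $U$ from above. Given $\mu$, define $z_k$ by $\mu_k(\frac12,\infty)=\frac12-r+2rz_k$. By Pinsker's inequality, $\mathrm{KL}(\mu_k\|P)$ is at least $8r^2(z_k)_+^2$ if $P\preceq B_-$, and at least $8r^2(1-z_k)_+^2$ if $P\succeq B_+$. Suppose that $z_1$ is the largest of $z_1,\dots,z_M$, and put $\theta=M^{-1/2}$.

- If $z_1\le\theta$, give weight $(1-\theta)^{-2}/M$ to each arm $k\ge1$. All answers except $0$ have score at least 1.
- If $\theta<z_1\le1-\theta$, give weight 1 to arm 1. Again all answers except $0$ have score at least 1.
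- If $z_1>1-\theta$, give weight $(1-\theta)^{-2}$ to arm 1. All answers except $1$ have score at least 1.

Hence $U\le(1-M^{-1/2})^{-2}$.

Now take any policy with budget $N$. Some arm $k\ge1$ is pulled at most $N/(2M)$ times in the first $\lfloor N/2\rfloor$ rounds, on an event $\mathcal G$ of $\nu^0$-probability at least $1/M$. Let $\mathbb Q$ be the law of the experiment in which rewards follow $\nu^0$ during those rounds and $\nu^k$ afterwards. Then $\mathbb Q(\mathcal G)\ge1/M$.

The two log-likelihood ratios below are sums over the pulls of arm $k$, in the first and second halves respectively. Their increments are bounded and have conditional mean $\kappa$ under $\mathbb Q$. By Azuma's inequality, outside an event of $\mathbb Q$-probability $o(1)$ we have on $\mathcal G$
$$\log\frac{d\mathbb Q}{d\mathbb P_{\nu^k}}\le\frac{\kappa N}{2M}+N^{2/3},\qquad\log\frac{d\mathbb Q}{d\mathbb P_{\nu^0}}\le\frac{\kappa N}2+N^{2/3}.$$

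The recommendation is always wrong for at least one of $\nu^0$ and $\nu^k$. So for large $N$, one of them, say $\nu$, has an error event that meets the event above with $\mathbb Q$-probability at least $1/(3M)$. Changing measure gives
$$e_N(\nu)\ge\frac1{3M}\exp\Big(-\frac{\kappa}{16r^2}\,N\,\Gamma(\nu)-N^{2/3}\Big).$$
Along any sequence of policies, one of the $M+1$ environments plays this role infinitely often. Thus $R^*\le\kappa/(16r^2)$. Letting $r\to0$ and $M\to\infty$ gives $R^*U\to1/2$.

**The supremum.** Let $M=1$ and $0<\eta<r$. Set $\Gamma=\kappa$ on $\mathcal C_0$ and $\Gamma=2\eta^2$ on $\mathcal C_1$. Taking $\mu=\nu^1$ in (1) gives $U\ge1$.

Pull only arm 1, and recommend it if the fraction of rewards above $1/2$ is at least $\frac12+r-\eta$. By the Chernoff bound, the error exponent is at least $2\eta^2$ on $\mathcal C_1$ and at least $\mathrm{kl}(\frac12+r-\eta,\frac12-r)$ on $\mathcal C_0$. In particular $R^*>0$, so $U<\infty$ by Theorem 4(b). The second exponent tends to $\kappa$ as $\eta\to0$, so $R^*U\to1$. ∎
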